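# A Short Proof of the $\mathcal O(1/k^2)$ Dual Rate of Fast Symmetric ADMM for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Yang showed that symmetric ADMM with Nesterov's extrapolation has dual convergence rate $\mathcal O(1/k^2)$ when both objective terms are strongly convex, a dual solution exists and the penalty parameter is small enough. We give a shorter proof of this theorem, with the same constant and for a larger range of the penalty parameter. The two multiplier updates are treated as one update, taken at the midpoint of two primal iterates. The estimate for a whole iteration then follows from a five-line computation with the Lagrangian, without conjugate functions or the descent lemma. We also correct two misprints in the original formulation.

**AMS subject classifications:** 90C25, 49M29, 65K05

**Key words:** Symmetric ADMM, Nesterov's extrapolation, strong convexity, weak duality, convergence rate.

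## 1. Introduction

This note concerns the two-block problem

$$\min_{x,y}\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=c, \tag{1.1}$$

in which $A,B$ are matrices and $f,g$ are closed, proper and strongly convex with moduli $\sigma_f,\sigma_g>0$. They may be nonsmooth and may take the value $+\infty$. The Lagrangian and the negative dual function are

$$\mathcal L(x,y,\lambda):=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle,\qquad p(\lambda):=-\min_{x,y}\mathcal L(x,y,\lambda). \tag{1.2}$$

By strong convexity, the minimum is attained for every $\lambda$. The function $p$ is the one written in [11] as $f^*(A^T\lambda)+g^*(B^T\lambda)-\langle\lambda,c\rangle$.

The alternating direction method of multipliers (ADMM) [5] minimizes the augmented Lagrangian in $x$, then in $y$, and then updates $\lambda$. Symmetric ADMM (sADMM) updates $\lambda$ after each of the two minimizations; see [8]. In [7], Goldstein et al. added Nesterov's extrapolation [12] to ADMM and obtained an $\mathcal O(1/k^2)$ dual rate for strongly convex problems with quadratic $g$. In [10], Kadkhodaie et al. removed the restriction to quadratic $g$ by solving one more subproblem. In [11], Luo and Yang accelerated sADMM in the same way. Their main result [11, Theorem 3.1] is that, for any minimizer $\lambda^*$ of $p$,

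$$p(\lambda^{k+1})-p(\lambda^*)\le\frac{\|\lambda^1-\lambda^*\|^2}{\rho(k+1)^2},\qquad k\ge1, \tag{1.3}$$

provided that the extrapolation parameters are $\theta_k=2/(k+1)$ and the penalty parameter $\rho>0$ satisfies

$$\rho\|A\|^2\le\sigma_f,\qquad \rho\|B\|^2\le\sigma_g. \tag{1.4}$$

This is the statement that the argument of [11] establishes. The printed version interchanges the two moduli in (1.4), which makes it false (Example 4.1). The printed algorithm also shifts the index of $\theta_k$ by one (Remark 3.2).

The shortest earlier proof known to us is the one in [11]. Its pattern goes back to Goldfarb, Ma and Scheinberg [6], whose fast alternating linearization method, applied to the dual problem with the same $\theta_k$, generates the same multipliers. That proof first uses conjugate duality to turn strong convexity into Lipschitz continuity of gradients. It then derives, from the descent lemma, a proximal gradient inequality of Beck–Teboulle type [2] for each half-step. A third application of this inequality compares the dual values after the two half-steps. The three estimates are combined and inserted into a telescoping argument.

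We reach the telescoping argument directly. The constraint residual is affine, so two multiplier steps of size $\rho$ equal one step of size $2\rho$ at a midpoint. We show that the dual value at the new multiplier is at least the augmented Lagrangian, with penalty $2\rho$, at that midpoint. This takes two uses of strong convexity, and no dual value at a half-step is needed. It proves (1.3) under the weaker condition

$$\rho\|A\|^2\le2\sigma_f,\qquad \rho\|B\|^2\le\tfrac32\sigma_g. \tag{1.5}$$

Our contribution is the midpoint estimate, Lemma 3.1. The telescoping argument is the standard one of Nesterov [12], Beck and Teboulle [2] and Tseng [13], which [11] also uses; we include it in full. Using an inexact primal solution to supply an affine bound on the dual function is a known device; see Devolder, Glineur and Nesterov [4]. He and Yuan [9] accelerated the exact augmented Lagrangian method, and Chen et al. [3] interpreted other ADMM schemes as inexact augmented Lagrangian methods.

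Section 2 recalls the extrapolation rule. Section 3 states the algorithm and proves the rate. Section 4 gives two examples concerning the condition on $\rho$.

**Notation 1.1.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\partial h$ for the subdifferential of $h$.

## 2. Nesterov's extrapolation

Let the parameters $\theta_k\in(0,1]$ satisfy

$$\theta_1=1,\qquad \frac{1-\theta_{k+1}}{\theta_{k+1}^2}\le\frac1{\theta_k^2},\quad k\ge1. \tag{2.1}$$

The choice $\theta_k=2/(k+1)$ is admissible because $k(k+2)\le(k+1)^2$. The extrapolated points of a sequence $\{\lambda^k\}$ are

$$\hat\lambda^1=\lambda^1,\qquad \hat\lambda^{k+1}=\lambda^{k+1}+\frac{\theta_{k+1}(1-\theta_k)}{\theta_k}(\lambda^{k+1}-\lambda^k). \tag{2.2}$$

As usual, define $u^k$ by

$$\hat\lambda^k=(1-\theta_k)\lambda^k+\theta_ku^k. \tag{2.3}$$

Then $u^1=\lambda^1$, and (2.2) becomes

$$u^{k+1}=\frac{\lambda^{k+1}-(1-\theta_k)\lambda^k}{\theta_k}=u^k+\frac{\lambda^{k+1}-\hat\lambda^k}{\theta_k}. \tag{2.4}$$

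## 3. Convergence rate of accelerated sADMM

The following is Algorithm 3.1 of [11], with the computation of $\hat y^k$ placed at the start of the loop. For $k=1$, that step is the initialization $B^T\lambda^1\in\partial g(\hat y^1)$ required there.

---

**Algorithm 3.1** Accelerated sADMM.

**Require:** $\rho>0$, $\hat\lambda^1=\lambda^1$, and $\theta_k\in(0,1]$ satisfying (2.1).

**For** $k=1,2,\dots$ **do**

1. $\hat y^k=\operatorname{argmin}_y\ g(y)-\langle\hat\lambda^k,By\rangle$
2. $x^{k+1}=\operatorname{argmin}_x\ f(x)-\langle\hat\lambda^k,Ax\rangle+\frac\rho2\|Ax+B\hat y^k-c\|^2$
3. $\lambda^{k+\frac12}=\hat\lambda^k-\rho(Ax^{k+1}+B\hat y^k-c)$
4. $y^{k+1}=\operatorname{argmin}_y\ g(y)-\langle\lambda^{k+\frac12},By\rangle+\frac\rho2\|Ax^{k+1}+By-c\|^2$
5. $\lambda^{k+1}=\lambda^{k+\frac12}-\rho(Ax^{k+1}+By^{k+1}-c)$
6. Compute $\hat\lambda^{k+1}$ by (2.2).

---

If $h$ is strongly convex with modulus $\sigma$ and has minimizer $v_0$, then for all $v$,

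$$h(v)\ge h(v_0)+\frac\sigma2\|v-v_0\|^2, \tag{3.1}$$

$$h(v)\ge h\Big(\frac{v+v_0}2\Big)+\frac{3\sigma}8\|v-v_0\|^2. \tag{3.2}$$

Here (3.1) is the subgradient form of strong convexity with $0\in\partial h(v_0)$. To get (3.2), use (3.1) to bound $h(v_0)$ in the chord inequality $h(\frac{v+v_0}2)\le\frac12h(v)+\frac12h(v_0)-\frac\sigma8\|v-v_0\|^2$. The subgradient and chord definitions of strong convexity are equivalent for closed proper convex functions [1, Theorem 5.24].

In view of steps 3 and 5, the optimality conditions of steps 1, 2 and 4 are

$$B^T\hat\lambda^k\in\partial g(\hat y^k),\qquad A^T\lambda^{k+\frac12}\in\partial f(x^{k+1}),\qquad B^T\lambda^{k+1}\in\partial g(y^{k+1}).$$

In other words, for any $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$,

$$\hat y^k\ \text{ minimizes }\ \mathcal L(x,\cdot,\hat\lambda^k), \tag{3.3a}$$

$$x^{k+1}\ \text{ minimizes }\ \mathcal L(\cdot,y,\lambda^{k+\frac12}), \tag{3.3b}$$

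$$y^{k+1}\ \text{ minimizes }\ \mathcal L(x,\cdot,\lambda^{k+1}). \tag{3.3c}$$

Introduce the midpoint and its residual,

$$\bar y^k:=\tfrac12(\hat y^k+y^{k+1}),\qquad \bar r^k:=Ax^{k+1}+B\bar y^k-c.$$

Adding steps 3 and 5 gives

$$\lambda^{k+1}=\hat\lambda^k-2\rho\,\bar r^k. \tag{3.4}$$

**Lemma 3.1.** *Under (1.5), the iterates of Algorithm 3.1 satisfy*

$$-p(\lambda^{k+1})\ge\mathcal L(x^{k+1},\bar y^k,\hat\lambda^k)+\rho\|\bar r^k\|^2.$$

*Proof.* By (3.3c), there is an $x$ with $-p(\lambda^{k+1})=\mathcal L(x,y^{k+1},\lambda^{k+1})$. Put

$$s=Ax+By^{k+1}-c,\qquad r=Ax^{k+1}+By^{k+1}-c,\qquad \hat r=Ax^{k+1}+B\hat y^k-c.$$

Since $s-r=A(x-x^{k+1})$ and $r-\hat r=B(y^{k+1}-\hat y^k)$, condition (1.5) gives

$$\frac{\sigma_f}2\|x-x^{k+1}\|^2\ge\frac\rho4\|s-r\|^2,\qquad \frac{3\sigma_g}8\|y^{k+1}-\hat y^k\|^2\ge\frac\rho4\|r-\hat r\|^2. \tag{3.5}$$

We now go through the iteration backwards, using the identity $\frac14\|a-b\|^2+\langle a,b\rangle=\frac14\|a+b\|^2$ in the third and fifth lines:

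$$\begin{aligned}
-p(\lambda^{k+1})
&=\mathcal L(x,y^{k+1},\lambda^{k+\frac12})+\rho\langle r,s\rangle &&\text{by step 5}\\
&\ge\mathcal L(x^{k+1},y^{k+1},\lambda^{k+\frac12})+\tfrac\rho4\|s-r\|^2+\rho\langle r,s\rangle &&\text{by (3.1), (3.3b), (3.5)}\\
&=\mathcal L(x^{k+1},y^{k+1},\hat\lambda^k)+\rho\langle\hat r,r\rangle+\tfrac\rho4\|s+r\|^2 &&\text{by step 3}\\
&\ge\mathcal L(x^{k+1},\bar y^k,\hat\lambda^k)+\tfrac\rho4\|r-\hat r\|^2+\rho\langle\hat r,r\rangle &&\text{by (3.2), (3.3a), (3.5)}\\
&=\mathcal L(x^{k+1},\bar y^k,\hat\lambda^k)+\rho\|\bar r^k\|^2 &&\text{as } r+\hat r=2\bar r^k.
\end{aligned}$$

The nonnegative term $\frac\rho4\|s+r\|^2$ was dropped in the fourth line. $\square$

**Theorem 3.1.** *Let $f,g$ be closed, proper and strongly convex with moduli $\sigma_f,\sigma_g$, let $\rho>0$ satisfy (1.5), and let $\lambda^*$ be any minimizer of $p$. Then the iterates of Algorithm 3.1 satisfy*

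$$p(\lambda^{k+1})-p(\lambda^*)\le\frac{\theta_k^2}{4\rho}\|\lambda^1-\lambda^*\|^2,\qquad k\ge1. \tag{3.6}$$

*In particular, (1.3) holds for $\theta_k=2/(k+1)$.*

*Proof.* The function $\ell(\lambda):=-\mathcal L(x^{k+1},\bar y^k,\lambda)$ is affine with gradient $\bar r^k$, and $\ell\le p$ by (1.2). By (2.4) and (3.4), we have $u^{k+1}=u^k-2\rho\bar r^k/\theta_k$. Hence Lemma 3.1 and (2.3) give

$$\begin{aligned}
p(\lambda^{k+1})&\le\ell(\hat\lambda^k)-\rho\|\bar r^k\|^2\\
&=(1-\theta_k)\ell(\lambda^k)+\theta_k\ell(\lambda^*)+\theta_k\langle u^k-\lambda^*,\bar r^k\rangle-\rho\|\bar r^k\|^2\\
&\le(1-\theta_k)p(\lambda^k)+\theta_kp(\lambda^*)+\frac{\theta_k^2}{4\rho}\big(\|u^k-\lambda^*\|^2-\|u^{k+1}-\lambda^*\|^2\big).
\end{aligned}$$

Set $\delta_k:=p(\lambda^k)-p(\lambda^*)\ge0$ and $E_k:=\frac{1-\theta_k}{\theta_k^2}\delta_k+\frac1{4\rho}\|u^k-\lambda^*\|^2$. By (2.1) and the last display,

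$$E_{k+1}\le\frac{\delta_{k+1}}{\theta_k^2}+\frac1{4\rho}\|u^{k+1}-\lambda^*\|^2\le E_k.$$

Therefore $\delta_{k+1}/\theta_k^2\le E_1=\frac1{4\rho}\|\lambda^1-\lambda^*\|^2$. $\square$

**Remark 3.1.** Condition (1.4) implies (1.5), so Theorem 3.1 contains the theorem of Luo and Yang. The largest admissible $\rho$ grows by a factor between $3/2$ and $2$, and the bound (1.3) at that $\rho$ shrinks by the same factor.

**Remark 3.2.** The proof of Theorem 3.1 in [11] and the remark following it both specify $\theta_k=2/(k+1)$, and we have followed them. Step 6 of the algorithm displayed there reads $\theta_{k+1}=2/(k+1)$. Taken literally, this gives $\theta_1=1$ and $\theta_k=2/k$ for $k\ge2$. That sequence also satisfies (2.1), so (3.6) applies and yields (1.3) with $k^2$ in place of $(k+1)^2$ for $k\ge2$. The argument of [11] gives the same bound for that sequence.

## 4. Examples

In both examples the variables are scalar, $c=0$, $\lambda^1=1$ and $\theta_k=2/(k+1)$. Neither example is needed for the proof above.

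**Example 4.1** (The moduli cannot be interchanged). The hypothesis printed in [11, Theorem 3.1] amounts to $\rho\|A\|^2\le\sigma_g$ and $\rho\|B\|^2\le\sigma_f$, although Lemma 3.1 of that paper correctly pairs $B$ with $g$. Take

$$f(x)=\tfrac12x^2,\qquad g(y)=2y^2,\qquad A=2,\qquad B=1,\qquad \rho=1.$$

The printed hypothesis holds, $p(\lambda)=\frac{17}8\lambda^2$ and $\lambda^*=0$. The first iteration gives

$$\hat y^1=\tfrac14,\qquad x^2=\tfrac3{10},\qquad \lambda^{\frac32}=\tfrac3{20},\qquad y^2=-\tfrac9{100},\qquad \lambda^2=-\tfrac9{25}.$$

The dual error is $p(-\frac9{25})=\frac{1377}{5000}>\frac14$, so (1.3) fails at $k=1$.

**Example 4.2** (The constant $2$ in (1.5) is best possible). Take $f(x)=\frac12x^2$, $g(y)=\frac12y^2$, $A=1$, $B=0$ and any $\rho>2$. Then $p(\lambda)=\frac12\lambda^2$ and

$$\lambda^{k+1}=-q\hat\lambda^k,\qquad q=\frac{\rho-1}{\rho+1}>\frac13.$$

The multipliers alternate in sign, and the positive numbers $a_k=|\lambda^k|$ satisfy

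$$a_{k+2}=q\big((1+\beta_k)a_{k+1}+\beta_ka_k\big),\qquad \beta_k=\frac{k-1}{k+2}.$$

Since $q(1+2\beta_k)\to3q>1$, there is a $\gamma>1$ with $a_{k+2}\ge\gamma\min\{a_k,a_{k+1}\}$ for all large $k$. Hence $p(\lambda^k)\to\infty$.

## 5. Conclusions

For two strongly convex blocks and a penalty parameter satisfying (1.5), one iteration of sADMM is a single multiplier step of size $2\rho$ whose progress is measured by the Lagrangian at a midpoint. When a dual solution exists, this estimate and the standard telescoping argument give the $\mathcal O(1/k^2)$ bound of Luo and Yang with the same constant. The constant $2$ in (1.5) cannot be increased. We do not know whether Theorem 3.1 remains true with a constant larger than $3/2$ in the condition on $g$.
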